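\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\guess}{\mathsf{guess}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\detect}{\mathsf{detect}}
\newcommand{\Eo}{E^{\mathsf{ord}}}
\newcommand{\Ec}{E^{\mathsf{can}}}
\newcommand{\Eb}{E^{\mathsf{blank}}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Perfectly Secure Message Transmission over Quantum Channels\\ with Constant Expected Key Consumption}
\author{Claude}
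\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Shannon's theorem, sending an $\ell$-bit message classically with perfect privacy takes a key of entropy at least $\ell$.
Quantum key distribution avoids this cost, but leaks a small nonzero amount of information.
We show that the leakage can be made exactly zero.
The parties have ideal devices, an authentic public channel, and noiseless quantum channels that are all controlled by one unbounded adversary.

First, we construct a protocol that is perfectly private against every attack.
The parties hold $O(\ell)$ key bits, but in the absence of tampering they consume fewer than three in expectation, whatever $\ell$ is.
The number consumed is kept secret.
Against the timid adversaries of Fujita, Koshiba, and Yasunaga, who dislike being detected, the protocol is also perfectly reliable in equilibrium once its parameter is matched to the utility.

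Next, we study the worst-case key length of finite protocols without false alarms.
Perfect privacy needs $\Omega(\ell)$ key bits even if decoding may fail with probability $1/2$.
Against a timid adversary, it is natural to require only that leakage be at most proportional to the probability of detection.
This still needs $\ell$ key bits if decoding never fails without tampering.
If it may fail with probability $\delta$, unobserved by the adversary, then $O(\log(\ell/\delta))$ bits suffice and $\min\{\ell,\log(1/\delta)\}-2$ are necessary.
\end{abstract}

\section{Introduction}

Secure Message Transmission (SMT)~\cite{DDWY93} lets a sender deliver a message privately and reliably over channels of which some are corrupted.
A protocol is \emph{perfect} if both guarantees hold without error.
In the public discussion model~\cite{GO08,SJST11}, the parties also have a channel that the adversary can read but cannot disturb.

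Fujita, Koshiba, and Yasunaga~\cite{FKY} showed that several barriers to perfect SMT disappear when the adversary is \emph{timid}, that is, when it wants the protocol to fail but pays a price for being detected.
Their protocols are perfectly private by construction, and they are perfectly reliable because tampering does not pay.
They suggested using the model to overcome other impossibility results.
One case stayed out of reach: a single adversary that holds every channel.
Such an adversary can listen without risk.
Shannon's theorem~\cite{Sha49}, which also covers interactive protocols~\cite{Mau93}, then forces the parties to spend one bit of key on each bit of the message.

Quantum channels look like the natural remedy, since they make listening detectable.
Quantum key distribution (QKD)~\cite{BB84,Eke91,LC99} needs no key when the public channel is authentic.
Its privacy is only statistical, but one might expect timidity to remove the error, as it does in~\cite{FKY}.
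This expectation is wrong.
We will see that every finite keyless protocol that is correct without tampering admits attacks that gain an advantage of order $\theta$ and are detected with probability at most $\theta^2$.
No finite penalty deters them.
It is thus unclear whether quantum communication can save any key when the security must be perfect.
This work shows that it can save almost all of it.

\subsection{Our Results}

We assume ideal devices, an authentic public channel, and channels that are noiseless unless attacked.
The adversary sees all communication.
It is not told the receiver's output or the number of key bits that the parties have read.

Our main result is a protocol for $\ell$-bit messages that is perfectly private against every adversary, rational or not (Theorem~\ref{thm:main}).
The parties share $O(\ell)$ key bits.
Without tampering, the message is always delivered, and the expected number of key bits read is less than three.
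The unread bits remain perfectly fresh.
An attack can cause an error only with a probability that is a tiny fraction of its detection probability.
Hence, for each timid utility, a suitable parameter gives perfect SMT against an adversary who corrupts all the channels (Theorem~\ref{thm:game}).
If the parties may abort after detecting an attack, a nonuniform key of arbitrarily small entropy suffices (Corollary~\ref{cor:entropy}).
Shannon's inequality $H(K)\ge H(M)$ is therefore false for interactive quantum protocols, even with zero leakage.

The idea is to cancel the leakage of QKD.
We give a second procedure that produces transcripts of the same form as a QKD protocol.
Under every attack, the bias of its session key is that of QKD, reversed in sign and multiplied by an exponentially large factor.
This procedure needs private communication and is expensive in key.
Because of the large factor, the parties only have to run it with exponentially small probability.

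Next, we ask how short the key can be in the worst case, for finite protocols that raise no false alarms.
Perfect privacy needs $\ell/2-1$ key bits even with decoding error $1/2$ (Theorem~\ref{thm:malicious}).
We then consider \emph{linear leakage}, which means that the advantage of an attack is at most a constant times its detection probability.
With message space $\calM$, key space $\calK$, and decoding error $\delta$, it requires
\[
 |\calK|^{-1/2}\le|\calM|^{-1/2}+\delta^{1/2}
\]
(Theorem~\ref{thm:lower}).
For $\delta=0$ this is Shannon's bound $|\calK|\ge|\calM|$, so the main result cannot hold for worst-case consumption.
For $\delta>0$, we achieve linear leakage with an arbitrarily small constant and $O(\log(\ell/\delta))$ key bits (Theorem~\ref{thm:short}).
This deters strictly timid adversaries whose reward for guessing the message is additive.
Table~\ref{tb} lists the bounds.

\begin{table}[t]
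\centering
\caption{Key Bits for an $\ell$-Bit Message When All Channels Are Corrupted}\label{tb}
\medskip
\small
\begin{tabular}{cccccc}\hline
\textbf{Channels}&\textbf{Leakage}&\textbf{Error}$^*$&\textbf{Measure}&\textbf{Key bits}&\textbf{Reference}\\\hline
Classical&Zero&$0$&Entropy&$\ge\ell$&\cite{Sha49,Mau93}\\
Quantum&Statistical&$0$&Length&$0$&\cite{BB84,LC99}\\
Quantum&Zero&$0$&Expected use$^*$&$<3$&Theorem~\ref{thm:main}\\
Quantum&Zero&$1/2$&Length&$\ge\ell/2-1$&Theorem~\ref{thm:malicious}\\
Quantum&Linear&$0$&Length&$\ge\ell$&Theorem~\ref{thm:lower}\\
Quantum&Linear&$\delta$&Length&$\ge\min\{\ell,\log\frac1\delta\}-2$&Theorem~\ref{thm:lower}\\
Quantum&Linear&$\delta$&Length&$O(\log(\ell/\delta))$&Theorem~\ref{thm:short}\\\hline
\multicolumn{6}{l}{$^*$In an execution without tampering.}
\end{tabular}
\end{table}

\subsection{Related Work}

Groce et al.~\cite{GKTZ12} used rational adversaries to bypass impossibility results for Byzantine agreement.
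Timid adversaries come from~\cite{FKY} and were later applied to broadcast~\cite{YY23}.
These works are classical.

Shannon-type bounds hold for non-interactive quantum encryption~\cite{AMTW00,LC19}.
The security of QKD is stated with a positive error; see~\cite{PR14}.
Quantum key recycling~\cite{DPS05,FS17} is the closest in purpose to our main protocol, as it uses a long key and loses little of it.
The recycled key, however, is only statistically secure.
To our knowledge, no earlier protocol has exactly zero leakage while spending less key than the message length.

We use several known ideas.
The test of Section~\ref{sec:test} is a standard purity test~\cite{LC99,BCGST02}.
The ordinary mode of our key generation is entanglement-based QKD~\cite{Eke91} with linear privacy amplification.
The amplification in the other mode is related to anomalous weak values~\cite{AAV88}, and signed mixtures of operations are used in quantum error mitigation~\cite{TBG17}.
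Weak controlled attacks like that of Lemma~\ref{lem:weak} appear in the attack on Wiesner's money in~\cite{NSBU16}.
Mochon~\cite{Moc04} ruled out linear cheat detection for bit commitment and strong coin flipping.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:game} define the model and the game.
Section~\ref{sec:main} gives the main protocol, and Section~\ref{sec:short} gives the protocol with a short key.
The lower bounds are in Section~\ref{sec:lower}.
Section~\ref{sec:conc} lists open questions.

\section{Secure Message Transmission over Quantum Channels}\label{sec:model}

A sender $\calS$ wants to transmit $m\in\calM=\bin^\ell$ to a receiver $\calR$, whose output is $M_R\in\calM\cup\{\bot\}$.
They share a secret key, which is a uniformly random bit string; $\calK$ denotes the set of its values.
They read it from left to right, and the \emph{consumption} of an execution is the number of bits read.
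They can send classical messages over an authentic and reliable public channel.
One possible public message is ``DETECT.''

The parties can also send quantum registers, all of which pass through an unbounded adversary $\calA$.
It may apply any operation to a register in transit and its own quantum memory.
A blocked register is replaced by a fixed state.
Protocols are \emph{finite}: the schedule of messages is fixed, and all registers and alphabets have finite size.
Local operations, including biased private coins, are exact.

The \emph{view} $V_\calA(m)$ is the final joint state of the adversary's memory and the public transcript.
We write $p_\calA$ for the probability that DETECT is sent when $m$ is uniform.
The \emph{passive} adversary $\calB$ forwards every register untouched.
We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_2$ for the Frobenius norm, and $\Delta(\rho,\rho')=\frac12\|\rho-\rho'\|_1$.
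Logarithms are binary.

\begin{definition}
We consider the following properties of a protocol.
\begin{itemize}
\item \emph{$\delta$-correctness}: Against $\calB$, for every $m$, DETECT is never sent and $\Pr[M_R\ne m]\le\delta$.
\item \emph{Perfect privacy}: For every $\calA$, the state $V_\calA(m)$ does not depend on $m$.
\item \emph{Linear leakage with slope $c$}: For all $\calA,m,m'$, we have $\Delta(V_\calA(m),V_\calA(m'))\le c\,p_\calA$.
\end{itemize}
\end{definition}

\section{SMT against a Rational Adversary}\label{sec:game}

\paragraph{The SMT Game.}
We use the single-adversary game of~\cite{FKY}.
The protocol runs on a uniform message $m$, after which $\calA$ outputs a guess for $m$.
The outcome consists of three bits $(\guess,\suc,\detect)$.
They indicate whether the guess is right, whether $M_R=m$, and whether DETECT was sent.
For a real function $U$ of the outcome, $u(\calA,U)$ denotes its expectation.
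The passive adversary guesses uniformly at random.

\begin{definition}\label{def:rational}
A protocol is \emph{perfectly secure against a rational adversary with utility $U$} if it is $0$-correct, $V_\calB(m)$ does not depend on $m$, and $u(\calA,U)\le u(\calB,U)$ for every $\calA$.
\end{definition}

The definition in~\cite{FKY} permits any harmless equilibrium strategy.
We fix it to be $\calB$, as the constructions there do.

\subsection*{Timid Adversaries}

A utility is \emph{timid} if it is strictly decreasing in $\suc$ and in $\detect$.
It is \emph{strictly timid} if, in addition, $U(\guess,1,0)>U(\guess,0,1)$ for both values of $\guess$.
We call a utility \emph{curious} if $U(1,1,0)>U(0,1,0)$.

Let $u_1,u_2,u_3,u_4$ be the expected utilities for $(\suc,\detect)=(0,0),(1,0),(0,1),(1,1)$, respectively, when the guess is right with probability $1/|\calM|$.
A timid utility has $u_1>u_2>u_4$, and a strictly timid one also has $u_2>u_3$.
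We put $D=\max U-\min U$.

\section{Protocol with Constant Expected Key Consumption}\label{sec:main}

The parties first distribute EPR pairs and test them.
They then measure the pairs to obtain a session key, which serves as a one-time pad.
In this section, the test is needed only for reliability.
Privacy holds whatever state the pairs are in.

\subsection{Testing the Pairs}\label{sec:test}

Let $\ket\Phi$ denote a tensor power of $(\ket{00}+\ket{11})/\sqrt2$, with the number of pairs clear from context, and let $\Phi$ be the projector onto it.

The \emph{pair test} for $N$ pairs with parameter $k\ge1$ runs as follows.
$\calS$ prepares $N+k$ pairs and sends one half of each, and $\calR$ acknowledges receipt.
$\calS$ announces a uniformly random Clifford unitary $C$ on $N+k$ qubits.
$\calS$ applies $C$, and $\calR$ applies its complex conjugate $\bar C$.
Both measure their last $k$ qubits in the computational basis and announce the results.
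If these differ, DETECT is sent.

Without tampering, the test passes and leaves $\ket\Phi$.
We prove the following standard fact in Appendix~\ref{app}.

\begin{lemma}\label{lem:test}
For any attack, let $p$ be the probability that the pair test sends DETECT.
Let $\rho$ be the subnormalized state of the remaining pairs and the adversary's view on the event that it passes.
Then $e:=\tr[(I-\Phi)\rho]$ satisfies $e\le2^{-k}$ and $e\le p/(2^k-1)$.
\end{lemma}

Our protocols send no qubits after the test.
Later operations of the adversary act on its own memory only, so we may postpone them until the protocol ends.

\subsection{Key Generation without Leakage}\label{sec:kg}

Let $X,Z$ be the Pauli observables.
For $w\in\{\pm1\}$, put
\[
 H_w=\frac{Z+wX}{\sqrt2},\qquad h_w(Z)=1,\qquad h_w(X)=w.
\]
For $O\in\{Z,X\}$, let $O'$ be the other one, and let $P^O_a=(I+aO)/2$ for $a\in\{\pm1\}$.
Then
\begin{equation}\label{eq:h}
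 h_w(O)\,O+h_w(O')\,O'=\sqrt2\,H_w,\qquad w\,h_w(O)=h_w(O').
\end{equation}
The construction depends on the fact that the constant
\[
 \nu=\frac14+\frac1{4\sqrt2}+\frac12=0.926\ldots
\]
is less than one.
We will use that $\nu^{10}<1/2$.

Figure~\ref{fig:kg} describes how to generate a $\lambda$-bit session key.
The parameters are integers $\lambda,r\ge1$ and a probability $q\ge2^{-r}$.
We set
\begin{equation}\label{eq:eta}
 N=10(\lambda+r),\qquad \eta=\frac{(1-q)(2^\lambda-1)\nu^N}{q}.
\end{equation}
Since $2^\lambda\nu^N\le2^{-r}\le q$, we have $0\le\eta\le1$.
Using their shared key, the parties secretly choose the \emph{cancelling mode} with probability $q$ and the \emph{ordinary mode} otherwise.

\begin{figure}[tp]
\begin{framed}
\small
The parties hold $N$ pairs of qubits. In both modes, the public messages are:
\begin{itemize}
\item a string $f_1\in\bin^{2N}$ from $\calR$;
\item records $t_1,\dots,t_N$ and a string $f_2\in\bin^\lambda$ from $\calS$;
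\item OK or DETECT from $\calR$.
\end{itemize}
A record is a \emph{test record} $(O,a)\in\{Z,X\}\times\{\pm1\}$ or a \emph{key record} $(w,g)\in\{\pm1\}\times\F_2^\lambda$.

\medskip
\textbf{Ordinary mode.} The strings $f_1,f_2$ are uniformly random and are ignored.
\begin{enumerate}
\item For each $i$, $\calS$ measures a uniformly chosen observable among $Z,X,H_{1},H_{-1}$, with outcome $a_i$.
If it is $O\in\{Z,X\}$, then $t_i=(O,a_i)$.
If it is $H_w$, then $t_i=(w,g_i)$ with $g_i$ uniform.
The session key $\kappa$ is the sum of the $g_i$ over the key records with $a_i=-1$.
\item $\calR$ measures the same observables, with outcomes $b_i$.
It sends DETECT if $b_i\ne a_i$ for some test record, and OK otherwise.
It computes $\kappa'$ from the $b_i$ by the same rule.
\end{enumerate}

\textbf{Cancelling mode.} This mode uses a secret uniform pad of $2N+\lambda$ bits.
\begin{enumerate}
\item For each $i$, $\calR$ measures a uniform $O_i\in\{Z,X\}$, with outcome $b_i$.
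The string $f_1$ is the list of all $(O_i,b_i)$, masked with the first $2N$ bits of the pad.
\item $\calS$ unmasks the list and picks a uniform $\chi\in\F_2^\lambda\setminus\{0\}$.
For each $i$ independently, writing $(O,b)=(O_i,b_i)$, it does one of the following.
\begin{enumerate}
\item With probability $1/(4\nu)$: pick $w$ uniformly, and set $c=0$ and $\sigma_i=1$.
\item With probability $1/(4\sqrt2\,\nu)$: measure $O'$, with outcome $a$.
Set $w=ab$, $c=1$, and $\sigma_i=h_w(O)\,b$.
\item With probability $1/(2\nu)$: measure $O$, with outcome $a$.
If $a=b$, set $t_i=(O,a)$ and $\sigma_i=1$.
Otherwise pick $w$ uniformly, and set $c=1$ and $\sigma_i=h_w(O)\,a\,\xi$, where $\xi$ is a fresh random sign with mean $1/\sqrt2$.
\end{enumerate}
Whenever $w$ and $c$ were set, $t_i=(w,g)$, where $g$ is uniform subject to $\chi\cdot g=c$.
\item $\calS$ draws a random sign $\zeta$ with mean $\eta$ and picks $\kappa\in\F_2^\lambda$ uniformly subject to
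\[
 (-1)^{\chi\cdot\kappa}=-\zeta\,\sigma_1\cdots\sigma_N .
\]
The string $f_2$ is $\kappa$ masked with the rest of the pad.
\item $\calR$ unmasks $f_2$ to obtain $\kappa'=\kappa$ and sends OK.
\end{enumerate}
\end{framed}
\caption{Key Generation}\label{fig:kg}
\end{figure}

On the state $\ket\Phi$, both modes end with OK and $\kappa'=\kappa$.
For the ordinary mode, this holds because the four observables are real and symmetric, so the two parties get equal outcomes.

After averaging over the private coins and the pad, each mode is a measurement of the $2N$ qubits.
Let $\Eo_{\tau,\kappa}$ and $\Ec_{\tau,\kappa}$ be the POVM elements of the event that the transcript is $\tau$ and the sender's session key is $\kappa$.
A transcript is \emph{accepting} if it ends with OK.

\begin{lemma}[Cancellation]\label{lem:cancel}
For every accepting $\tau$, the operator
\[
 E_{\tau,\kappa}=(1-q)\,\Eo_{\tau,\kappa}+q\,\Ec_{\tau,\kappa}
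\]
does not depend on $\kappa$.
\end{lemma}
\begin{proof}
By Fourier inversion, it suffices to show that $\sum_\kappa(-1)^{\chi\cdot\kappa}E_{\tau,\kappa}=0$ for each $\chi\ne0$.
Fix such a $\chi$.
In both modes, $(f_1,f_2)$ is uniform and independent of all measurement outcomes, records, and session keys.
It contributes the scalar factor $\omega=2^{-2N-\lambda}$.

For a record $t$, define an operator on one pair by
\[
 G(O,a)=\tfrac14\,P^O_a\otimes P^O_a,\qquad
 G(w,g)=\begin{cases}
 2^{-\lambda-2}\;I\otimes I&\text{if }\chi\cdot g=0,\\
 2^{-\lambda-2}\;H_w\otimes I&\text{if }\chi\cdot g=1.
 \end{cases}
\]
In the ordinary mode, $(-1)^{\chi\cdot\kappa}$ is the product of the $a_i$ over the key records with $\chi\cdot g_i=1$.
Acceptance requires $b_i=a_i$ at the test records, and the other outcomes of $\calR$ are summed out.
Hence
\begin{equation}\label{eq:ord}
 \sum_\kappa(-1)^{\chi\cdot\kappa}\Eo_{\tau,\kappa}=\omega\bigotimes_{i=1}^N G(t_i).
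\end{equation}

Now consider the cancelling mode, and suppose that $\calS$ picks this $\chi$.
For one pair, let $G^*(t)$ be the POVM element for record $t$ with sign $\sigma_i=1$, minus the element for record $t$ with sign $\sigma_i=-1$.
We claim that
\begin{equation}\label{eq:amp}
 G^*(t)=\nu^{-1}G(t)\quad\text{for every record }t.
\end{equation}
A test record $(O,a)$ arises when $\calR$ picks $O$, $\calS$ takes case (c), and both outcomes are $a$.
This gives $\frac12\cdot\frac1{2\nu}\,P^O_a\otimes P^O_a$, as claimed.
A record $(w,g)$ with $\chi\cdot g=0$ arises only in case (a).
This gives $\frac1{4\nu}\cdot\frac12\cdot2^{1-\lambda}\,I\otimes I$, as claimed.

For a record $(w,g)$ with $\chi\cdot g=1$, condition on the receiver's choice $O$, and set aside the factor $2^{1-\lambda}$ for the choice of $g$.
By~\eqref{eq:h}, case (b) contributes
\[
 \frac{h_w(O)}{4\sqrt2\,\nu}\sum_{ab=w}b\,P^{O'}_a\otimes P^O_b
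 =\frac{h_w(O')\,O'\otimes I+h_w(O)\,I\otimes O}{8\sqrt2\,\nu}.
\]
Case (c) contributes
\[
 \frac1{2\nu}\cdot\frac12\cdot\frac{h_w(O)}{\sqrt2}\sum_{a\ne b}a\,P^O_a\otimes P^O_b
 =\frac{h_w(O)\,O\otimes I-h_w(O)\,I\otimes O}{8\sqrt2\,\nu}.
\]
The terms $I\otimes O$ cancel, and by~\eqref{eq:h} the sum is $H_w\otimes I/(8\nu)$ for either $O$.
Restoring the factor $2^{1-\lambda}$ proves~\eqref{eq:amp}.

If $\calS$ picks a nonzero vector other than $\chi$, then $\chi\cdot\kappa$ is a uniform bit given the records and all measurement outcomes, so this choice contributes zero.
It picks $\chi$ with probability $1/(2^\lambda-1)$, and then it treats the pairs independently.
Therefore
\begin{equation}\label{eq:can}
 \sum_\kappa(-1)^{\chi\cdot\kappa}\Ec_{\tau,\kappa}
 =-\frac{\eta\,\nu^{-N}}{2^\lambda-1}\;\omega\bigotimes_{i=1}^N G(t_i)
 =-\frac{1-q}{q}\;\omega\bigotimes_{i=1}^N G(t_i).
\end{equation}
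Adding~\eqref{eq:ord} and~\eqref{eq:can} with weights $1-q$ and $q$ gives zero.
\end{proof}

\subsection{Our Protocol}

Protocol~1 is given in Figure~\ref{fig:p1}.

\begin{figure}[ht]
\begin{framed}
Let $\lambda=\ell$, $r=\ell+8$, $q=2^{-r}$, and $N=10(\ell+r)$.
\begin{enumerate}
\item Run the pair test for $N$ pairs with parameter $k$. On DETECT, go to Step 4.
\item Read key bits until a one appears or $r$ bits have been read.
If $r$ zeros were read, run the cancelling mode, with the next $2N+\ell$ key bits as the pad.
Otherwise run the ordinary mode. On DETECT, go to Step 4.
\item $\calS$ announces $y=m\oplus\kappa$. $\calR$ outputs $y\oplus\kappa'$, and the protocol ends.
\item Send $m$ over the public channel, with the next $\ell$ key bits as a one-time pad.
\end{enumerate}
\end{framed}
\caption{Protocol 1}\label{fig:p1}
\end{figure}

\begin{theorem}\label{thm:main}
For all $\ell,k\ge1$, Protocol~1 is $0$-correct and perfectly private.
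It sends $O(\ell+k)$ qubits and has key length $O(\ell)$.
Against any adversary $\calA$, its expected key consumption is less than $3+\ell\,p_\calA$, and for every $m$,
\[
 \Pr[M_R\ne m]\le\min\Bigl\{2^{-k},\ \frac{p_\calA}{2^k-1}\Bigr\}.
\]
\end{theorem}
\begin{proof}
The message is used only in the last step, so everything before it, including DETECT, is independent of $m$.
Without tampering, the pair test leaves $\ket\Phi$, and $0$-correctness follows.

\emph{Privacy.}
Let $\rho$ be as in Lemma~\ref{lem:test}.
The pair test uses no key, so the mode and the pad are independent of $\rho$.
On the event that key generation yields an accepting $\tau$ and session key $\kappa$, the adversary's subnormalized state is
$\tr_{\calS\calR}[(E_{\tau,\kappa}\otimes I)\rho]$.
By Lemma~\ref{lem:cancel}, it does not depend on $\kappa$.
Thus the joint state of the adversary, $\tau$, and $y=m\oplus\kappa$ does not depend on $m$.
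In Step~4, the pad consists of unread bits, which are uniform and independent of the execution so far.

\emph{Reliability.}
An error requires that the pair test passes and $\kappa'\ne\kappa$.
The POVM element of the event $\kappa'\ne\kappa$ annihilates $\ket\Phi$, so it is at most $I-\Phi$.
The error probability is therefore at most the number $e$ of Lemma~\ref{lem:test}, and $p\le p_\calA$.

\emph{Key.}
At most $r+2N+2\ell$ bits are ever read.
Choosing the mode reads fewer than two bits in expectation.
The pad of the cancelling mode adds at most $2^{-r}(2N+\ell)=(41\ell+160)/2^{\ell+8}<1$ in expectation.
Step~4 adds $\ell\,p_\calA$.
\end{proof}

Since the unread bits stay fresh, the parties can send any number of messages from one sufficiently long key with fixed parameters.
The proof applies to each execution in turn, so the total leakage is zero.

\begin{theorem}\label{thm:game}
Let $U$ be timid. If
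\[
 2^k\ge1+\frac{D}{u_2-u_4},
\]
then Protocol~1 is perfectly secure against a rational adversary with utility $U$ who corrupts all the quantum channels.
In equilibrium, it consumes fewer than three key bits in expectation.
\end{theorem}
\begin{proof}
We have $u(\calB,U)=u_2$ and $p_\calB=0$.
For any $\calA$, the view determines $\detect$ and is independent of $m$.
Hence the guess is right with probability $1/|\calM|$ given either value of $\detect$.
Replacing $\suc$ by $1$ changes the expected utility by at most $D\Pr[M_R\ne m]$.
By Theorem~\ref{thm:main},
\[
 u(\calA,U)\le u_2-p_\calA(u_2-u_4)+\frac{D\,p_\calA}{2^k-1}\le u_2.\qedhere
\]
\end{proof}

Shannon's theorem allows keys with any distribution. In that form, it fails by an arbitrary margin.

\begin{corollary}\label{cor:entropy}
For all $\ell\ge1$ and $\varepsilon>0$, there is a $0$-correct and perfectly private protocol for $\ell$-bit messages whose key is a nonuniform random variable of Shannon entropy less than $\varepsilon$.
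The protocol aborts on DETECT.
\end{corollary}
\begin{proof}
Replace Step~4 by aborting.
Let the key be a fixed symbol with probability $1-2^{-r}$, which selects the ordinary mode, and a uniform pad for the cancelling mode otherwise.
The proofs of correctness and privacy hold for every $r$ with $N=10(\ell+r)$.
The entropy of the key is $O((\ell+r)2^{-r})$, which tends to zero as $r$ grows.
\end{proof}

\section{Protocol with a Short Key}\label{sec:short}

Protocol~1 must keep a long pad in reserve.
To shorten it, we generate the session key in small blocks and provide a pad for only one of them.
Once that pad is spent, the parties silently give up on delivering the message and imitate the remaining blocks without any key.
We show that the imitation is exact on $\ket\Phi$, which is enough for linear leakage.

\subsection{The Blank Mode}

The \emph{settings} of a transcript are its records with the test outcomes $a$ erased.
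Let $\mu_q$ be their distribution when key generation with parameter $q$ is run on $\ket\Phi$.
In the \emph{blank mode}, $\calS$ draws the settings from $\mu_q$ by a private simulation.
The parties run the ordinary mode with these settings, except that $\calS$ replaces $\kappa$ by a fresh uniform string.
Let $\Eb_{\tau,\kappa}$ be the resulting POVM elements.

\begin{lemma}\label{lem:blank}
For every accepting $\tau$ and every $\kappa$, we have $\Eb_{\tau,\kappa}\ket\Phi=E_{\tau,\kappa}\ket\Phi$.
\end{lemma}
\begin{proof}
Let $\Pi_\tau$ be the product of the projectors $P^O_a\otimes P^O_a$ over the test records of $\tau$, and let $z$ be its settings.
With $\omega=2^{-2N-\lambda}$ as before, $\Eb_{\tau,\kappa}=2^{-\lambda}\omega\,\mu_q(z)\,\Pi_\tau$.

By Lemma~\ref{lem:cancel}, $E_{\tau,\kappa}$ is $2^{-\lambda}$ times the POVM element of $\tau$ alone.
In the ordinary mode, and in the cancelling mode with $\chi$ fixed, that element is $\omega$ times a tensor product over the pairs.
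The factor for a test record is a multiple of $P^O_a\otimes P^O_a$, with a coefficient that does not depend on $a$.

The factor for a key record maps $\ket\Phi$ to a multiple of itself.
This is clear for the ordinary mode and for case (a).
In case (c), the factor is supported on unequal outcomes, so it annihilates $\ket\Phi$.
In case (b), averaging over $O$ gives a multiple of
\[
 2I+w\,(Z\otimes X+X\otimes Z),
\]
and $(Z\otimes X+X\otimes Z)\ket\Phi=((ZX+XZ)\otimes I)\ket\Phi=0$.

Hence $E_{\tau,\kappa}\ket\Phi=2^{-\lambda}\omega\,\mu(z)\,\Pi_\tau\ket\Phi$ for some function $\mu$.
Taking the inner product with $\ket\Phi$ and summing over $\kappa$, $f_1$, $f_2$, and the test outcomes shows that $\mu=\mu_q$.
\end{proof}

\subsection{Our Protocol}

Protocol~2 is given in Figure~\ref{fig:p2}.

\begin{figure}[ht]
\begin{framed}
Let $\lambda=r=\lceil\log(\ell/\delta)\rceil$, $N=20r$, and $L=\lceil\ell/r\rceil$.
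For $1\le j\le L$, let $q_j=1/(2^r-j+1)$.
The key consists of a uniform $J\in\{1,\dots,2^r\}$ and a pad of $2N+r$ bits.
\begin{enumerate}
\item Run the pair test for $LN$ pairs with parameter $k$. Split the pairs into $L$ blocks.
\item Run key generation on each block $j$ with parameter $q_j$.
Use the ordinary mode if $j<J$, the cancelling mode if $j=J$, and the blank mode if $j>J$.
\item $\calS$ announces $m$ masked with the first $\ell$ bits of its concatenated session keys.
If $J>L$, then $\calR$ unmasks it with its own session keys.
Otherwise $\calR$ outputs $\bot$ and announces nothing.
\end{enumerate}
If DETECT is sent at any point, the parties stop, and $\calR$ outputs $\bot$.
\end{framed}
\caption{Protocol 2}\label{fig:p2}
\end{figure}

\begin{theorem}\label{thm:short}
Let $\ell,k\ge1$ and $0<\delta\le1/2$.
Protocol~2 is $\delta$-correct, has key length $42\lceil\log(\ell/\delta)\rceil$, and sends $O(\ell+\log(1/\delta)+k)$ qubits.
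It has linear leakage with slope $c=1/(2^k-1)$.

Moreover, suppose that $U=U_0(\suc,\detect)+\gamma\cdot\guess$ is strictly timid, where $\gamma\ge0$, and that $c\,(u_1-u_2+\gamma)\le u_2-u_3$.
Then $u(\calA,U)\le u(\calB,U)$ for every $\calA$.
\end{theorem}
\begin{proof}
The sizes follow from the parameters.
Without tampering, DETECT is never sent, and decoding fails exactly when $J\le L$.
This has probability $\delta_0=L2^{-r}\le\delta$.

Fix accepting transcripts $\tau=(\tau_1,\dots,\tau_L)$ and session keys $\kappa=(\kappa_1,\dots,\kappa_L)$.
Write $\Eo_j$ for $\Eo_{\tau_j,\kappa_j}$, and likewise for the other elements of block $j$.
The POVM element of $(\tau,\kappa)$ is
\[
 F_{\tau,\kappa}=(1-\delta_0)\bigotimes_{j}\Eo_j
 +2^{-r}\sum_{j=1}^L\Bigl(\bigotimes_{i<j}\Eo_i\Bigr)\otimes\Ec_j\otimes\Bigl(\bigotimes_{i>j}\Eb_i\Bigr).
\]
When this operator acts on $\ket\Phi$, Lemma~\ref{lem:blank} lets us replace each $\Eb_i$ by $E_i$.
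We have $2^{-r}=q_j\prod_{i<j}(1-q_i)$ and $1-\delta_0=\prod_{i\le L}(1-q_i)$.
So the resulting expression is the expansion of $\bigotimes_j\bigl((1-q_j)\Eo_j+q_j\Ec_j\bigr)$ according to the first cancelling block.
Thus
\[
 F_{\tau,\kappa}\ket\Phi=\Bigl(\bigotimes_jE_j\Bigr)\ket\Phi,
\]
which does not depend on $\kappa$ by Lemma~\ref{lem:cancel}.
Since $F_{\tau,\kappa}$ is Hermitian, it follows that
\[
 F_{\tau,\kappa}=F^0_\tau+(I-\Phi)F_{\tau,\kappa}(I-\Phi)
\]
for an operator $F^0_\tau$ that does not depend on $\kappa$.

The terms $F^0_\tau$ and the aborted executions contribute the same operator to $V_\calA(m)$ for every $m$.
The remaining terms contribute a positive operator of trace at most the number $e$ of Lemma~\ref{lem:test}.
Hence $\Delta(V_\calA(m),V_\calA(m'))\le e\le c\,p_\calA$.

For the last statement, the guess is right with probability at most $1/|\calM|+c\,p_\calA$.
As in the proof of Theorem~\ref{thm:main}, an undetected failure has probability at most $\delta_0+e$.
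Detection implies $\suc=0$.
Therefore
\[
 u(\calA,U)\le u_2+(\delta_0+c\,p_\calA)(u_1-u_2)-p_\calA(u_2-u_3)+\gamma\,c\,p_\calA .
\]
By the assumption on $c$, this is at most $u_2+\delta_0(u_1-u_2)=u(\calB,U)$.
\end{proof}

If one channel is honest, as in the single-adversary setting of~\cite{FKY}, the short key can be created on the spot.

\begin{corollary}
Suppose that the parties share no key, and that a fixed but unknown set of at most $n-1$ of their $n$ quantum channels is corrupted.
For $\ell,k,\delta$ as in Theorem~\ref{thm:short}, there is a $\delta$-correct protocol by public discussion that has linear leakage with slope $1/(2^k-1)$ and sends $O(\ell+n\log(\ell/\delta)+nk)$ qubits.
\end{corollary}
\begin{proof}
We use the key agreement of~\cite{SJST11}.
On channel $i$, $\calS$ sends uniform strings $x_i\in\F_2^{42r}$ and $y_i\in\F_2^k$ in the computational basis, and $\calR$ measures them as $x_i',y_i'$.
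$\calR$ announces uniform $k\times42r$ matrices $\Gamma_i$ and the values $\Gamma_ix_i'+y_i'$.
If one differs from $\Gamma_ix_i+y_i$, then $\calS$ sends DETECT and stops.
Otherwise the parties run Protocol~2 with keys $\sum_ix_i$ and $\sum_ix_i'$.

Given that some string was altered, this check sends DETECT with probability at least $1-2^{-k}$.
Given that none was, the keys agree, and the honest channel makes them uniform and independent of the view, so Theorem~\ref{thm:short} applies.
In both cases, the distance between the views for two messages is at most the conditional detection probability divided by $2^k-1$.
Averaging gives the claim.
\end{proof}

For comparison, classical SMT by public discussion against $n-1$ corruptions must send $\Omega(n\ell)$ bits over the $n$ channels~\cite{GGO14}.

\section{Impossibility Results}\label{sec:lower}

The bounds in this section apply to every finite protocol, with any amount of two-way quantum and public communication.
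Both proofs compare a normal execution with executions in which the two parties hold different keys.

We use the usual decomposition of a quantum protocol~\cite{Yao93,Kre95}.
Purify the local operations, so that each party applies isometries and measures only to produce public messages.
Let $d$ be the product of the dimensions of the transmitted registers.
An index $u\in\{1,\dots,d\}$ assigns a basis value to each of these registers.

Fix a transcript $\tau$, which we suppress in the notation.
Run $\calS$ alone with message $m$ and key $s$.
Supply its incoming messages according to $(\tau,u)$, and project its outgoing messages onto $(\tau,u)$.
This leaves an unnormalized vector in its private space, which we take as column $u$ of a matrix $\alpha_{ms}$.
In the same way, running $\calR$ with key $s'$ gives row $u$ of a matrix $\beta_{s'}$.
By linearity, the joint final vector without tampering has coefficient matrix
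\[
 \Psi_{mss'}=\alpha_{ms}\beta_{s'}.
\]
The parties can be run together whether or not their keys agree, so
\begin{equation}\label{eq:norm}
 \sum_\tau\|\Psi_{mss'}\|_2^2=1\qquad\text{for all }m,s,s'.
\end{equation}
Let $Q_m$ be the diagonal projector onto the states of $\calR$ with output $m$.
It acts on $\Psi_{mss'}$ from the right, and the $Q_m$ are mutually orthogonal.
The average error with key $s$ is
\[
 \delta_s=\frac1{|\calM|}\sum_{m,\tau}\|\Psi_{mss}(I-Q_m)\|_2^2 .
\]
For a $\delta$-correct protocol, the mean of $\delta_s$ over $s$ is at most $\delta$.

\subsection{Timid Adversaries}

For each $\tau$ and $m$, define the $d\times d$ matrix
\[
 W_m=\frac1{|\calK|}\sum_s\beta_s\Psi_{mss}^\dagger\alpha_{ms}.
\]
It need not be Hermitian.
Its trace is the probability of $\tau$ when $m$ is sent without tampering.
An adversary can probe its entries at a very small risk.

\begin{lemma}\label{lem:weak}
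Suppose that a protocol is $\delta$-correct for some $\delta$ and has linear leakage with a finite slope, or that it is perfectly secure against a rational adversary with a curious utility.
Then, for every $\tau$, the matrix $W_m$ does not depend on $m$.
\end{lemma}
\begin{proof}
Suppose that $\varepsilon=|(W_m-W_{m'})_{vu}|>0$ for some $\tau,m,m',u,v$.
Regard $u$ as the values of the registers on the sender's side and $v$ as their values on the receiver's side.
For each register, one of the two is the emitted value and the other is the delivered value.
Let $x$ list the emitted values and $y$ the delivered values.

The adversary prepares a control qubit $\cos\theta\ket0+\sin\theta\ket1$ and a memory $\ket y$, where $\theta>0$ is small.
Controlled on the qubit being $1$, it swaps each register in transit with the corresponding memory cell.
For transcript $\tau$ and key $s$, the component of the final vector along $\ket{0,y}$ is $\cos\theta\,\Psi_{mss}$.
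The component along $\ket{1,x}$ is $\sin\theta$ times the product of column $u$ of $\alpha_{ms}$ and row $v$ of $\beta_s$.
So the entry of $V_\calA(m)$ between $\ket{\tau,1,x}$ and $\ket{\tau,0,y}$ is $\sin\theta\cos\theta\,(W_m)_{vu}$, and
\[
 \Delta_\theta:=\Delta(V_\calA(m),V_\calA(m'))\ge\varepsilon\sin\theta\cos\theta .
\]
For the parties, the execution is a mixture in which there is no tampering with probability $\cos^2\theta$.
Thus $p_\calA\le\sin^2\theta$.
Letting $\theta\to0$ contradicts linear leakage.

In the game, let the adversary guess $m$ or $m'$ by the optimal measurement for these two views.
Its guess is right with probability $(1+\Delta_\theta)/|\calM|$.
By $0$-correctness, $(\suc,\detect)=(1,0)$ except with probability at most $\sin^2\theta$.
Hence
\[
 u(\calA,U)\ge u_2+\bigl(U(1,1,0)-U(0,1,0)\bigr)\frac{\Delta_\theta}{|\calM|}-D\sin^2\theta .
\]
For a curious $U$ and small $\theta$, this exceeds $u_2=u(\calB,U)$.
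\end{proof}

\begin{theorem}\label{thm:lower}
Every finite $\delta$-correct protocol that has linear leakage with a finite slope satisfies
\[
 |\calK|^{-1/2}\le|\calM|^{-1/2}+\delta^{1/2}.
\]
Every finite protocol that is perfectly secure against a rational adversary with a curious utility, in the sense of Definition~\ref{def:rational}, satisfies $|\calK|\ge|\calM|$.
\end{theorem}
\begin{proof}
We prove the inequality in both cases, with $\delta=0$ in the second.
Fix $\tau$.
By Lemma~\ref{lem:weak}, all the $W_m$ equal one matrix $W$.
Let $X_m$ be the block row with blocks $\beta_s\Psi_{mss}^\dagger/|\calK|$, and let $Y_m$ be the block column with blocks $\alpha_{ms}$.
Then $W=X_mY_m$ for every $m$.

Put $T_{mm'}=Y_mX_{m'}$.
Its $(s,s')$ block is $\Psi_{mss'}\Psi_{m's's'}^\dagger/|\calK|$.
The product $T_{mm'}T_{m'm}=Y_mWX_m$ has the same nonzero eigenvalues as $WX_mY_m=W^2$, with multiplicities, and so does $T_{m'm}T_{mm'}$.
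These two products are the diagonal blocks of the square of
\[
 \begin{pmatrix}0&T_{mm'}\\T_{m'm}&0\end{pmatrix}.
\]
Hence the sum of the absolute eigenvalues of this matrix is twice that of $W$, and thus at least $2\tr W$.
By Weyl's inequality~\cite{Wey49}, the sum of the absolute eigenvalues of a square matrix is at most its trace norm.
So $2\tr W\le\|T_{mm'}\|_1+\|T_{m'm}\|_1$.
Summing over $\tau$ and averaging over $m$ and $m'$ gives
\begin{equation}\label{eq:T}
 1\le\frac1{|\calM|^2}\sum_{m,m',\tau}\|T_{mm'}\|_1 .
\end{equation}

Let $\Lambda_{ms'}$ be the block column with blocks $\Psi_{mss'}$ for $s\in\calK$.
By~\eqref{eq:norm}, $\sum_\tau\|\Lambda_{ms'}\|_2^2=|\calK|$.
Block column $s'$ of $T_{mm'}$ is $\Lambda_{ms'}\Psi_{m's's'}^\dagger/|\calK|$.
Inserting $I=Q_{m'}+(I-Q_{m'})$ and using $\|AB\|_1\le\|A\|_2\|B\|_2$, we get
\[
 \|T_{mm'}\|_1\le\frac1{|\calK|}\sum_{s'}\Bigl(
 \|\Lambda_{ms'}Q_{m'}\|_2\,\|\Psi_{m's's'}\|_2
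 +\|\Lambda_{ms'}\|_2\,\|\Psi_{m's's'}(I-Q_{m'})\|_2\Bigr).
\]
Fix $m$ and $s'$, and apply the Cauchy--Schwarz inequality to the sum over $(m',\tau)$.
Since the $Q_{m'}$ are orthogonal, the first products sum to at most $\sqrt{|\calK|}\cdot\sqrt{|\calM|}$.
The second products sum to at most $\sqrt{|\calM||\calK|}\cdot\sqrt{|\calM|\delta_{s'}}$.
The mean of $\sqrt{\delta_{s'}}$ is at most $\sqrt\delta$.
Substituting into~\eqref{eq:T} yields
$1\le|\calK|^{1/2}\bigl(|\calM|^{-1/2}+\delta^{1/2}\bigr)$.
\end{proof}

The case $|\calK|=1$ covers QKD followed by a one-time pad.
If such a protocol is finite and $0$-correct, then staying passive is never a best response for a curious adversary, however costly detection is.

\subsection{Malicious Adversaries}

Finally, we show that the short key of Protocol~2 cannot be combined with perfect privacy.

\begin{theorem}\label{thm:malicious}
Every finite protocol that is $\delta$-correct and perfectly private satisfies $|\calK|\ge(1-\delta)|\calM|^{1/2}$.
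\end{theorem}
\begin{proof}
Put $A_{ms}=\alpha_{ms}^\dagger\alpha_{ms}$ and $B_s=\beta_s\beta_s^\dagger$.
Consider the adversary that stores each register and delivers half of a maximally entangled state in its place, keeping the other half.
Up to the order of its registers, its state for transcript $\tau$ is $(d|\calK|)^{-1}\sum_{s'}A_{ms'}^{\mathsf T}\otimes B_{s'}$.
Fix a message $m_0$.
By perfect privacy, for all $\tau$ and $m$,
\[
 \sum_{s'}A_{ms'}\otimes B_{s'}=\sum_{s'}A_{m_0s'}\otimes B_{s'}.
\]
For a key $s$, apply the linear functional $A\otimes B\mapsto\tr(A\beta_sQ_m\beta_s^\dagger)\tr(A_{ms}B)$ to both sides.
All terms are nonnegative.
Keeping only $s'=s$ on the left gives
\[
 \|\Psi_{mss}Q_m\|_2^4\le\|\Psi_{mss}Q_m\|_2^2\,\|\Psi_{mss}\|_2^2
 \le\sum_{s'}\|\Psi_{m_0s's}Q_m\|_2^2\,\|\Psi_{mss'}\|_2^2 .
\]
Hence $\|\Psi_{mss}Q_m\|_2^2\le\sum_{s'}\|\Psi_{m_0s's}Q_m\|_2\,\|\Psi_{mss'}\|_2$.
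Sum this over $(m,\tau)$.
The left side becomes $|\calM|(1-\delta_s)$.
By the Cauchy--Schwarz inequality and~\eqref{eq:norm}, each $s'$ contributes at most $|\calM|^{1/2}$ to the right side.
Averaging over $s$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}

Shannon's theorem bounds both the entropy of the key and the number of its values.
With noiseless quantum channels and public discussion, the two bounds behave differently.
The entropy bound fails, even with zero leakage against every attack.
The counting bound survives for finite error-free protocols, even against a timid adversary, as long as it is curious.
With a small undisclosed decoding error, linear leakage needs exponentially less key than perfect privacy.

Our protocols need exact local operations and treat channel noise as tampering.
It would be useful to extend the cancellation to QKD with error correction.
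We also do not know whether the $\log\ell$ term in Theorem~\ref{thm:short} is needed, or whether the exponent $1/2$ in Theorem~\ref{thm:malicious} can be raised to one.

\begin{thebibliography}{99}
\small
\bibitem{AAV88} Y. Aharonov, D. Z. Albert, and L. Vaidman. How the result of a measurement of a component of the spin of a spin-1/2 particle can turn out to be 100. \emph{Phys. Rev. Lett.}, 60, 1988.
\bibitem{AMTW00} A. Ambainis, M. Mosca, A. Tapp, and R. de Wolf. Private quantum channels. In \emph{FOCS}, 2000.
\bibitem{BCGST02} H. Barnum, C. Cr\'epeau, D. Gottesman, A. Smith, and A. Tapp. Authentication of quantum messages. In \emph{FOCS}, 2002.
\bibitem{BB84} C. H. Bennett and G. Brassard. Quantum cryptography: Public key distribution and coin tossing. In \emph{Int. Conf. on Computers, Systems and Signal Processing}, 1984.
\bibitem{DPS05} I. Damg{\aa}rd, T. B. Pedersen, and L. Salvail. A quantum cipher with near optimal key-recycling. In \emph{CRYPTO}, 2005.
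\bibitem{DDWY93} D. Dolev, C. Dwork, O. Waarts, and M. Yung. Perfectly secure message transmission. \emph{J. ACM}, 40(1), 1993.
\bibitem{Eke91} A. K. Ekert. Quantum cryptography based on Bell's theorem. \emph{Phys. Rev. Lett.}, 67, 1991.
\bibitem{FS17} S. Fehr and L. Salvail. Quantum authentication and encryption with key recycling. In \emph{EUROCRYPT}, 2017.
\bibitem{FKY} M. Fujita, T. Koshiba, and K. Yasunaga. Perfectly secure message transmission against rational adversaries. arXiv:2009.07513, 2020.
\bibitem{GGO14} J. Garay, C. Givens, and R. Ostrovsky. Secure message transmission with small public discussion. \emph{IEEE Trans. Inf. Theory}, 60(4), 2014.
\bibitem{GO08} J. Garay and R. Ostrovsky. Almost-everywhere secure computation. In \emph{EUROCRYPT}, 2008.
\bibitem{GKTZ12} A. Groce, J. Katz, A. Thiruvengadam, and V. Zikas. Byzantine agreement with a rational adversary. In \emph{ICALP}, 2012.
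\bibitem{Kre95} I. Kremer. Quantum communication. Master's thesis, Hebrew University, 1995.
\bibitem{LC19} C.-Y. Lai and K.-M. Chung. Quantum encryption and generalized Shannon impossibility. \emph{Des. Codes Cryptogr.}, 87, 2019.
\bibitem{LC99} H.-K. Lo and H. F. Chau. Unconditional security of quantum key distribution over arbitrarily long distances. \emph{Science}, 283, 1999.
\bibitem{Mau93} U. Maurer. Secret key agreement by public discussion from common information. \emph{IEEE Trans. Inf. Theory}, 39(3), 1993.
\bibitem{Moc04} C. Mochon. Serial composition of quantum coin flipping and bounds on cheat detection for bit commitment. \emph{Phys. Rev. A}, 70, 2004.
\bibitem{NSBU16} D. Nagaj, O. Sattath, A. Brodutch, and D. Unruh. An adaptive attack on Wiesner's quantum money. \emph{Quantum Inf. Comput.}, 16, 2016.
\bibitem{PR14} C. Portmann and R. Renner. Cryptographic security of quantum key distribution. arXiv:1409.3525, 2014.
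\bibitem{Sha49} C. E. Shannon. Communication theory of secrecy systems. \emph{Bell Syst. Tech. J.}, 28(4), 1949.
\bibitem{SJST11} H. Shi, S. Jiang, R. Safavi-Naini, and M. A. Tuhin. On optimal secure message transmission by public discussion. \emph{IEEE Trans. Inf. Theory}, 57(1), 2011.
\bibitem{TBG17} K. Temme, S. Bravyi, and J. M. Gambetta. Error mitigation for short-depth quantum circuits. \emph{Phys. Rev. Lett.}, 119, 2017.
\bibitem{Wey49} H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. \emph{Proc. Natl. Acad. Sci. USA}, 35, 1949.
\bibitem{YY23} K. Yamashita and K. Yasunaga. Rational broadcast protocols against timid adversaries. Cryptology ePrint Archive, 2023/1479.
\bibitem{Yao93} A. C.-C. Yao. Quantum circuit complexity. In \emph{FOCS}, 1993.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:test}}\label{app}

Consider the Bell basis $(I\otimes P)\ket\Phi$ of the $N+k$ pairs, where $P$ ranges over the Pauli strings.
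Since $(C\otimes\bar C)\ket\Phi=\ket\Phi$, the unitary $C\otimes\bar C$ permutes this basis up to phases, replacing $P$ by $P'=\bar CP\bar C^\dagger$.
If $P\ne I$, then $P'$ is uniform among the non-identity Pauli strings, up to sign.

The projector onto passing the test is diagonal in the Bell basis.
It selects the $P'$ that act as $I$ or $Z$ on each of the last $k$ qubits.
Its product with the projector $I-\Phi$ on the first $N$ pairs is also diagonal, and it excludes $P'=I$.
Thus $p$ and $e$ depend only on the diagonal of the delivered state in this basis.
That state is fixed before $C$ is chosen.

Let $\pi$ be its total weight on the strings $P\ne I$.
Each such string passes with probability
\[
 \frac{4^N2^k-1}{4^{N+k}-1}\le2^{-k}.
\]
Therefore $e\le2^{-k}\pi$ and $p\ge(1-2^{-k})\pi$, which gives both bounds. \qed

\end{document}
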